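\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\title{Stabilization in the Wasserstein space by smooth stationary feedback with finitely many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonlocal continuity equation in which all agents receive the same finite-dimensional input. We assume that the control fields generate a dense Lie algebra and that three of them are independent. We prove that every probability measure with finite second moment can be stabilized, at any exponential rate, by a smooth time-independent feedback. The basin of attraction contains all absolutely continuous measures with finite second moment other than the target. Without interaction, asymptotic stabilization is achieved by a globally Lipschitz feedback of arbitrarily small amplitude. Thus, Brockett's obstruction, which forbids such feedbacks for finitely many agents, disappears for densities. The results follow from a realization theorem: up to a small error and a change of variables close to the identity, a stationary feedback reproduces any prescribed dynamics without equilibria.

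\medskip\noindent\textbf{MSC:} 93D15, 93C20, 93B27, 49Q22, 35Q49.
\end{abstract}

\section{Introduction}

\paragraph{Overview of the main results.}
This paper concerns feedback control of the nonlocal continuity equation
\begin{equation}\label{eq:main}
\partial_t m_t+\dv\Big(\Big(f_0(x,m_t)+\sum_{i=1}^r u_i f_i(x)\Big)m_t\Big)=0 .
\end{equation}
It describes a continuum of identical agents that interact through $f_0$ and receive a common input $u\in\R^r$. For equations of this kind, Averboukh and Volkov~\cite{AV} constructed nearly optimal feedbacks by proximal aiming, and Volkov~\cite{V} used the same device for stabilization. These feedbacks are discontinuous and are applied in the sample-and-hold sense. In finite dimensions, a loss of regularity cannot be avoided. By Brockett's theorem~\cite{Br,Z}, a driftless system with independent control fields and fewer inputs than states has no Lipschitz stationary stabilizing feedback, even if it is controllable. Equation~\eqref{eq:main} has finitely many inputs and infinitely many states, so one might expect it to be an extreme case of this obstruction.

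We prove that the opposite is true. Suppose that $f_1,\dots,f_r$ generate a dense Lie algebra and that three of them are independent, in the sense of Section~\ref{sect:control}. For $d\ge2$, the $d$ translations and one Gaussian trap suffice. Fix an arbitrary target $\mu_*\in\PP(\rd)$. Call a measure \emph{diffuse} if it vanishes on sets of finite $(d-1)$-dimensional Hausdorff measure; every absolutely continuous measure is diffuse. We obtain three results, each with a feedback $u=\mathfrak u(m)$ that uses neither time nor memory.
\begin{itemize}
\item For a smooth decaying interaction $f_0$ and any $\lambda>0$, there is a smooth feedback such that, for every diffuse $m_0\ne\mu_*$, the solution is global and
\[W_2(m_t,\mu_*)\le 2e^{-\lambda t}\,W_2(m_0,\mu_*).\]
The target need not be an equilibrium (Theorem~\ref{th:exp}).
\item If $f_0=0$, there is a feedback, Lipschitz on the whole Wasserstein space and of arbitrarily small amplitude, for which $\mu_*$ is Lyapunov stable and attracts every diffuse measure (Theorem~\ref{th:lip}).
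\item If $f_0$ is unknown, apart from a bound on its Lipschitz norm, one smooth feedback steers every diffuse measure to $\mu_*$ within a prescribed time (Theorem~\ref{th:finite}).
\end{itemize}
Here a smooth feedback is, locally, a $C^\infty$ function of finitely many generalized moments of $m$.

The proof starts from a model field that moves each agent along the optimal transport towards $\mu_*$. Since the space of nonatomic measures has infinitely many directions at each point, this field can be deformed into $f_1$ without creating equilibria. We follow the deformation by local modifications of the feedback. Each of them generates Lie brackets by fast oscillations, whose phase is a function of the current measure. The outcome is a general realization result (Theorems~\ref{th:real} and~\ref{th:drift}). The construction gives no useful bound on the gains, and it does not cover two inputs.

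\paragraph{Related works.}
In finite dimensions, Brockett's obstruction is circumvented by discontinuous feedbacks~\cite{CLSS} or by time-periodic ones~\cite{Co}. It is a special case of a homotopy obstruction for nonvanishing vector fields~\cite{Kv}. The first approach was carried over to the Wasserstein space in~\cite{AV,V}. The stabilization theorem of~\cite{V} assumes that a control-Lyapunov pair is given.

Agrachev and Sarychev~\cite{AS} proved that a density condition on the Lie algebra yields approximate controllability in the group of diffeomorphisms by open-loop inputs. Our condition~\ref{c:lie} and Example~\ref{ex:gauss} are modeled on theirs. Pogodaev and Rossi~\cite{PR1,PR2} stabilize trajectories of nonlocal continuity equations by controls that are arbitrary fields on a subdomain. Finite-rank feedbacks that locally stabilize McKean--Vlasov equations are constructed in~\cite{KMP1,KMP2}; there, diffusion leaves only finitely many unstable modes. For feedback stabilization of particular infinite ensembles, see~\cite{BPR,BC}. To our knowledge, no earlier result stabilizes general targets of~\eqref{eq:main} by a continuous stationary feedback with finitely many inputs.

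Several of our tools are adaptations of known ones. The generation of brackets by oscillations is classical~\cite{KJ,Liu}. Adding oscillations one patch at a time comes from convex integration~\cite{Gr}; see~\cite{Bh} for a different $h$-principle for bracket-generating distributions. The thin walls in the proof of Theorem~\ref{th:drift} imitate the small boundary property of topological dynamics~\cite{Li}. The model field is a smoothed form of aiming along an optimal plan, as in~\cite{AV,V}.

\paragraph{Structure of the paper.}
Section~\ref{sect:notation} fixes the notation. Section~\ref{sect:calculus} develops a calculus of flows and averaging on the Wasserstein space. The assumptions and an example are given in Section~\ref{sect:control}. Section~\ref{sect:local} contains the local construction, which is made global in Section~\ref{sect:real}. The stabilization theorems are proved in Section~\ref{sect:stab}. The Appendix verifies the rules of the calculus.

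\section{General notation}\label{sect:notation}
\begin{itemize}
\item $\PP=\PP(\rd)$ carries the metric $W_2$, and $\sharp$ denotes the push-forward of a measure. We put $\varsigma(\mu)=(\int|x|^2d\mu)^{1/2}$ and $\langle g,g'\rangle_\mu=\int g\cdot g'\,d\mu$.
\item For $g:\rd\to\rd$, we put $\|g\|_1=\sup|g|+\operatorname{Lip}(g)$. The class $C_b^\infty$ consists of the functions that are bounded with all their derivatives. The space $C_0^1$ is the closure of $C_c^\infty(\rd;\rd)$ in the norm $\|\cdot\|_1$.
\item A measure $\mu\in\PP$ is \emph{diffuse} if $\mu(S)=0$ for every compact $S$ with $\mathcal H^{d-1}(S)<\infty$. Diffuse measures are nonatomic, and for $d=1$ the two notions coincide. If $R$ is Lipschitz and $R\sharp\nu$ is diffuse, then $\nu$ is diffuse.
\item $\xi:\R\to[0,1]$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Note that $\xi(2t)=1$ whenever $\xi(t)\ne0$.
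\item A function on $\PP$ is \emph{cylindrical} if it has the form
\[\phi\Big(\int h_1\,d\mu,\dots,\int h_n\,d\mu,\ \varsigma^2(\mu)\Big),\]
where $h_i\in C_b^\infty$, and $\phi$ is smooth and equals a constant when its last argument is large. Such functions are bounded and Lipschitz. A function on an open subset of $\PP$ is \emph{smooth} if it is locally cylindrical.
\item Cylindrical functions generate the topology of the separable space $\PP$. Hence every open cover of an open set admits a subordinate, locally finite, cylindrical partition of unity. Indeed, take bump functions $\alpha_j$ such that the interiors of the sets $\{\alpha_j=1\}$ form a cover, and use $\alpha_j\prod_{i<j}(1-\alpha_i)$. Consequently, locally bounded functions have smooth majorants, and continuous functions have smooth approximations within any tolerance that is locally bounded away from zero.
\item A \emph{field} on an open set $\Omega\subset\PP$ is a map $v:\rd\times\Omega\to\rd$ such that each $v(\mu)=v(\cdot,\mu)$ is bounded and Lipschitz. We put $\|v\|=\sup_\mu\|v(\mu)\|_1$. The field \emph{vanishes outside} $K\subset\PP$ if $v(\mu)=0$ for $\mu\notin K$.
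\item Let $g_t:\rd\to\rd$, $t\in[0,S)$, be continuous in $t$ for the uniform norm, with $\|g_t\|_1$ locally bounded, and let $T_t$ be its flow. The curve $m_t=T_t\sharp m_0$ is a \emph{motion} with velocity $g_t$. It is the unique solution of $\partial_tm_t+\dv(g_tm_t)=0$ starting at $m_0$ \cite[\S8.1]{AGS}. In particular, if $\dv(g\mu)=0$, then the constant curve $\mu$ is a motion with velocity $g$.
\item Let $\eps$ be a positive function on $\Omega$. An \emph{$\eps$-motion} of a field $v$ is a motion in $\Omega$ with $\|g_t-v(m_t)\|_1\le\eps(m_t)$. If $g_t=v(m_t)$, we speak of a motion of $v$.
\item An \emph{$\eps$-homeomorphism} is a homeomorphism $\Phi$ of $\Omega$ onto itself such that each $\Phi(\mu)$ is the image of $\mu$ under a bi-Lipschitz homeomorphism of $\rd$ that moves points by at most $\eps(\mu)$. Then $W_2(\Phi(\mu),\mu)\le\eps(\mu)$, and $\Phi(\mu)$ is diffuse if and only if $\mu$ is.
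\end{itemize}

\section{Smooth analysis}\label{sect:calculus}

\subsection{Regular fields and their flows}
Cylindrical functions are not preserved by flows, so we need a larger class. Let $E=\rd\times C_b(\rd;\rd)$ with the maximum norm. For a function $F$ on $\rd\times\PP$ with values in a Euclidean space, put
\[F^\mu(y,w)=F\big(y,(\Id+w)\sharp\mu\big),\qquad (y,w)\in E.\]
We also fix a linear subspace $A\subset\rd$, to be specified in Section~\ref{sect:control}.

\begin{definition}
A continuous function $F$ is \emph{regular} if each $F^\mu$ is infinitely Fr\'echet differentiable and $\sup_\mu\sup_E\|D^nF^\mu\|<\infty$ for every $n\ge0$. A regular field $v$ is \emph{admissible} if $v(x,\mu)$ tends to a limit $v_\infty(\mu)\in A$ as $|x|\to\infty$, uniformly in $\mu$. A \emph{regular function on $\PP$} is a scalar regular function that does not depend on $x$.
\end{definition}

For a field $v$ and a regular function $F$, define
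\[S_v(x,\mu)=\big(x+v(x,\mu),(\Id+v(\mu))\sharp\mu\big),\qquad vF=\frac{d}{ds}\Big|_{s=0}F\circ S_{sv}.\]
For example, if $F=\int h\,d\mu$, then $vF=\langle\nabla h,v(\mu)\rangle_\mu$. The bracket of regular fields is $[a,b]=ab-ba$. It is the usual Lie bracket when $a$ and $b$ do not depend on $\mu$.

\begin{proposition}\label{pr:calc}
\begin{enumerate}[label=(\alph*)]
\item Cylindrical functions are regular, and so are smooth functions of finitely many regular functions. If $v$ and $F$ are regular, then so are $vF$ and $F\circ S_v$. If $F$ is an admissible field, then so are $vF$, $F\circ S_v$, and the product of $F$ with a regular function on $\PP$.
\item An admissible field $a$ generates a flow $e^{sa}$ on $\rd\times\PP$. Let $\GG$ be the group generated by these flows. Each $\Phi\in\GG$ equals $S_\varphi$ with $\varphi$ admissible, and $\Id+\varphi(\mu)$ is a bi-Lipschitz homeomorphism of $\rd$. We also write $\Phi$ for the induced homeomorphism of $\PP$.
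\item Put $\Phi_*v=(v+v\varphi)\circ\Phi^{-1}$ and $\Phi^*=(\Phi^{-1})_*$. These operations preserve regularity and admissibility. They obey the usual rules
\[(\Psi\circ\Phi)^*=\Phi^*\Psi^*,\quad (\Phi^*v)(F\circ\Phi)=(vF)\circ\Phi,\quad \frac d{ds}(e^{sa})^*v=(e^{sa})^*[a,v],\]
where $v$ is regular in the last one. For every field $v$,
\begin{equation}\label{eq:pull}
\|(\Phi^*v)(\mu)\|_1\le C_\Phi\,\|v(\Phi(\mu))\|_1 .
\end{equation}
For $\Phi=e^{sa}$, the constant is bounded over $|s|\le1$.
\item Let $m_t$ be a motion with velocity $g_t$. Then $\frac d{dt}F(m_t)=(g_tF)(m_t)$ for each regular function $F$ on $\PP$, and $\Phi^{-1}(m_t)$ is a motion with velocity $(\Phi^*g_t)(\Phi^{-1}(m_t))$.
\end{enumerate}
\end{proposition}
The proof is given in the Appendix. If a regular function $F$ is bounded away from zero on the set under consideration, then $1/F$ stands for a regular function equal to the reciprocal of $F$ on that set.

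We write $Z\Subset K$ if some regular function $\theta:\PP\to[0,1]$ vanishes outside $K$ and equals $1$ wherever $Z(\mu)\ne0$. The next lemma is our substitute for an exhaustion by compact sets.

\begin{lemma}\label{lm:patch}
Let an open cover of an open set $\Omega\subset\PP$ by its subsets be given. There are a $1$-Lipschitz function $\beta:\PP\to[0,1]$ with $\Omega=\{\beta>0\}$, at most countably many nonempty closed sets $K_j$, and regular functions $\chi_j,\theta_j:\PP\to[0,1]$ such that
\begin{enumerate}[label=(\roman*)]
\item each $K_j$ lies in a member of the cover;
\item $\sum_j\chi_j=1$ on $\Omega$, $\theta_j=1$ where $\chi_j\neq0$, and $\theta_j=0$ outside $K_j$;
\item $\inf_{K_j}\beta>0$, and each set $\{\beta\ge t\}$, $t>0$, meets finitely many $K_j$.
\end{enumerate}
In particular, the \emph{patches} $K_j$ are locally finite in $\Omega$, and each of them meets only finitely many others.
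\end{lemma}
\begin{proof}
Choose cylindrical functions $\alpha_i:\PP\to[0,1]$ with supports subordinate to the cover, such that the sets $\{\alpha_i=1\}$ cover $\Omega$. Put $\beta=\sum_ic_i\xi(\alpha_i)$, where $c_i>0$ are so small that $\sum c_i\le1$ and $\beta$ is regular and $1$-Lipschitz. For $n\ge0$, choose $J_n$ with $\sum_{i>J_n}c_i\le2^{-n-2}$, and let $\beta_n=\sum_{i\le J_n}c_i\xi(\alpha_i)$. Then $\beta_n\ge2^{-n-2}$ where $\beta\ge2^{-n-1}$. For $i\le J_n$, put
\begin{align*}
\chi_{n,i}&=\big(\xi(2^n\beta)-\xi(2^{n-1}\beta)\big)\,c_i\xi(\alpha_i)/\beta_n,\\
\theta_{n,i}&=\big(\xi(2^{n+1}\beta)-\xi(2^{n-2}\beta)\big)\,\xi(2\alpha_i),\\
K_{n,i}&=\{2^{-n-2}\le\beta\le2^{-n+2}\}\cap\operatorname{supp}\alpha_i .
\end{align*}
After the empty sets are discarded, these objects have the required properties.
\end{proof}

\subsection{Averaging}
For a closed set $K\subset\PP$, let $\GG(K)$ be the group generated by the flows of admissible fields that vanish outside $K$. Its elements are the identity outside $K$. For $\Phi=S_\varphi$, put $|\Phi|=\sup|\varphi|$.

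\begin{definition}
Let $Y$ be a regular field and $\mathcal X$ a set of regular fields. We write $Y\lhd_K\mathcal X$ if, for every $\eps>0$, there are $X\in\mathcal X$ and $\Phi\in\GG(K)$ with $|\Phi|\le\eps$ and $\|\Phi^*X-Y\|\le\eps$.
\end{definition}
This relation is transitive: if $Y\lhd_K\mathcal X$, and $X\lhd_K\mathcal X'$ for all $X\in\mathcal X$, then $Y\lhd_K\mathcal X'$. Indeed, by~\eqref{eq:pull} it suffices to choose the second precision after the first map $\Phi$.

\begin{lemma}\label{lm:aver}
Let $Y$ be a regular field, $\tau$ a regular function on $\PP$, and $\rho=Y\tau$. Let $a_1,\dots,a_n,a,b$ be admissible fields that vanish outside $K$ and satisfy $a_l\tau=a\tau=b\tau=0$. Let $\psi_l$ be smooth $2\pi$-periodic functions with zero mean. Then
\begin{align}
Y&\lhd_K\Big\{Y+\rho\sum_l\psi_l(\omega\tau)a_l:\ \omega\ge1\Big\},\label{eq:av1}\\
Y&\lhd_K\Big\{Y-\rho[a,b]+\rho\sqrt{2\omega}\,\big(\cos(\omega\tau)b-\sin(\omega\tau)a\big):\ \omega\ge1\Big\}.\label{eq:av2}
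\end{align}
\end{lemma}
\begin{proof}
For $s\in\R^n$, put
\[\Phi_s=e^{s_1a_1}\circ\dots\circ e^{s_na_n},\qquad A_l(s)=(e^{s_1a_1}\circ\dots\circ e^{s_{l-1}a_{l-1}})_*a_l .\]
Then $\tau\circ\Phi_s=\tau$, $A_l(s)\tau=0$, and $\partial_{s_l}\Phi_s=A_l(s)\circ\Phi_s$. Given a smooth curve $p$ in the unit ball of $\R^n$, let
\[\Phi=e^{p_1(\tau)a_1}\circ\dots\circ e^{p_n(\tau)a_n}\in\GG(K).\]
Since $\tau$ is a first integral, $\Phi$ is $\Phi_s$ evaluated at $s=p(\tau)$. By the chain rule, every regular field $X$ with $X\tau=\rho$ satisfies
\[\Phi^*X=\Phi_s^*\Big(X-\rho\sum_lp_l'(\tau)A_l(s)\Big)\Big|_{s=p(\tau)} .\]
Proposition~\ref{pr:calc}(c) gives $\|\Phi_s^*Y-Y\|\le C|s|$. Hence, with $C$ independent of $p$ and $X$, we have $|\Phi|\le C\sup|p|$ and
\begin{equation}\label{eq:averest}
\|\Phi^*X-Y\|\le C\sup|p|+C\Big\|X-Y-\rho\sum_lp_l'(\tau)A_l(p(\tau))\Big\| .
\end{equation}

To obtain~\eqref{eq:av1}, take $p_l(t)=\omega^{-1}\int_0^{\omega t}\psi_l$. Since $A_l(s)=a_l+O(|s|)$, the right-hand side of~\eqref{eq:averest} is $O(\omega^{-1})$.

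To obtain~\eqref{eq:av2}, take $(a_1,a_2,a_3)=(a,b,[a,b])$ and
\[p(t)=\Big(\sqrt{2/\omega}\,\cos\omega t,\ \sqrt{2/\omega}\,\sin\omega t,\ (2\omega)^{-1}\sin2\omega t\Big).\]
Here $A_1=a$, $A_2(s)=b-s_1[a,b]+O(s_1^2)$, and $A_3(s)=[a,b]+O(|s|)$. Since $p_3'-p_1p_2'=-1$,
\[\sum_lp_l'A_l(p)=p_1'a+p_2'b-[a,b]+O(\omega^{-1/2}).\]
So the right-hand side of~\eqref{eq:averest} is $O(\omega^{-1/2})$.
\end{proof}

\section{Controlled continuity equation}\label{sect:control}
Let $\mathcal R$ be the set of $\mu\in\PP$ for which the distributions $\dv(f_i\mu)$, $i=1,2,3$, are linearly independent. Throughout the paper, $r\geq3$ and the control fields satisfy the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:smooth} Each of $f_1,\dots,f_r$ belongs to $C_b^\infty(\rd;\rd)$ and has a limit as $|x|\to\infty$.
\item\label{c:lie} The $\|\cdot\|_1$-closure of the Lie algebra generated by $f_1,\dots,f_r$ contains $C_c^\infty(\rd;\rd)$.
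\item\label{c:rank} The set $\mathcal R$ contains all nonatomic measures of $\PP$.
\end{enumerate}
The set $\mathcal R$ is open. We let $A$ be the span of the limits in~\ref{c:smooth}. A function with bounded second derivatives and a limit at infinity has a gradient that vanishes at infinity. Hence the closure of the Lie algebra is $A\oplus C_0^1$.

The following condition on the interaction is used only where it is mentioned.
\begin{enumerate}[label=(C\arabic*),start=4]
\item\label{c:drift} The field $f_0$ is regular and is Lipschitz in $m$, uniformly in $x$. Moreover, $f_0(x,m)\to0$ as $|x|\to\infty$, uniformly on bounded subsets of $\PP$.
\end{enumerate}
It holds for $f_0(x,m)=b(x)+\int J(x-y)\,m(dy)$ whenever $b,J\in C_b^\infty$ vanish at infinity.

Given a feedback $k:\Omega\to\R^r$, we write
\[f[k](x,\mu)=\sum_{i=1}^rk_i(\mu)f_i(x).\]
If $k$ is smooth, the closed-loop field $f_0+f[k]$ is locally Lipschitz in the measure. By Picard iteration, each point of $\Omega$ then starts a unique maximal motion in $\Omega$. If its lifetime is finite, this motion has no limit in $\Omega$.

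\begin{example}\label{ex:gauss}
Let $\gamma(x)=e^{-|x|^2/2}$. For $d\ge2$, take the $d+1$ fields $e_1,e_2,\nabla\gamma,e_3,\dots,e_d$. For $d=1$, take $1,\gamma,\gamma'$. Condition~\ref{c:smooth} is clear.

The Lie algebra contains all the fields $\nabla\partial^\alpha\gamma$. Since the Hermite functions span a dense subspace of the Schwartz space, its closure contains $\nabla a$ and $[\nabla a,\nabla b]$ for all $a,b\in C_c^\infty(\rd)$. Thus, it contains
\[\nabla^2b\,\nabla a=\tfrac12\big([\nabla a,\nabla b]+\nabla(\nabla a\cdot\nabla b)\big).\]
Apply this to the pairs $(x_ia,\,x_i^2/2)$ and $(a,\,x_i^3/6)$, with the polynomials cut off away from the support of $a$. The difference of the results is $\partial_i(x_ia)e_i-x_i\partial_ia\,e_i=ae_i$. This proves~\ref{c:lie}.

A nontrivial combination of the control fields is a bounded gradient $\nabla h$ with finitely many zeros. If $\dv(\mu\nabla h)=0$, then testing against cutoffs of $h$ gives $\int|\nabla h|^2d\mu=0$. So $\mu$ is atomic, which proves~\ref{c:rank}.
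\end{example}

\begin{remark}\label{rm:brockett}
In this example, let $d\ge2$ and $f_0=0$, and consider $N\ge3$ agents at distinct points. A nontrivial combination of the control fields has at most two zeros. Hence the induced fields on $\R^{Nd}$ are independent, while $r=d+1<Nd$. By Brockett's theorem~\cite{Br,Z}, no such configuration can be made locally asymptotically stable by a locally Lipschitz stationary feedback.
\end{remark}

\section{Elimination of Lie brackets}\label{sect:local}
Let $\MM_n$ be the set of finite sums $\sum c_jg_j$, where $c_j$ are regular functions on $\PP$ and $g_j$ are brackets of $f_1,\dots,f_r$ of length at most $n$. Thus, $\MM_1$ consists of closed-loop fields without interaction. Let $\MM_1(K)$ be the set of its elements that vanish outside $K$. For a regular function $\tau$ on $\PP$, put $\nabla_f\tau=(f_1\tau,\dots,f_r\tau)$.

\begin{definition}
A regular function $\tau$ on $\PP$ is a \emph{clock} for a field $Y$ on a set $K$ if
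\[\inf_KY\tau>0\qquad\text{and}\qquad\inf_K|\nabla_f\tau|>0.\]
A set $K$ is \emph{framed} if there are regular functions $\ell_1,\ell_2,\ell_3$ on $\PP$ such that the Gram determinant of $\nabla_f\ell_1,\nabla_f\ell_2,\nabla_f\ell_3$ is bounded away from zero on $K$.
\end{definition}
Every point of $\mathcal R$ has a framed neighborhood, with $\ell_j=\int h_j\,d\mu$ for suitable test functions $h_j$. We will often use the following fact. If the Gram determinant of $\nabla_f\lambda_1,\dots,\nabla_f\lambda_q$ is bounded away from zero on a set, then inverting the Gram matrix yields fields $b_i\in\MM_1$ with $b_i\lambda_j=\delta_{ij}$ on this set.

Formula~\eqref{eq:av2} only produces brackets of fields that are tangent to the level sets of the clock. To reach the other brackets, we have to change the clock.

\begin{lemma}\label{lm:clock}
Let $\tau$ be a clock for a regular field $Y$ on a closed set $K$. For $l=1,\dots,q$, let $Z_l$ be an admissible field with $Z_l\Subset K$, let $\theta_l$ be the corresponding cutoff, and let $\lambda_l$ be a regular function on $\PP$. Assume that the Gram determinant of $\nabla_f\tau,\nabla_f\lambda_l$ is bounded away from zero on $\{\theta_l>0\}$. Then $Y\lhd_K\mathcal X$, where each $X\in\mathcal X$ has the following properties:
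\begin{enumerate}[label=(\roman*)]
\item $X\in Y-\sum_lZ_l+\sum_lc_lZ_l+\MM_1(K)$ for some regular functions $c_l$ on $\PP$;
\item there are pairwise disjoint closed sets $L_l\subset K$ such that $c_lZ_l\Subset L_l$ and $\lambda_l$ is a clock for $X$ on $L_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $b_0,b_l\in\MM_1$ such that $b_0\tau=1$ on $K$, while $b_l\tau=0$ and $b_l\lambda_l=1$ on $\{\theta_l>0\}$. The fields $Z_l-(Z_l\tau)b_0$ and $\theta_lb_l$ annihilate $\tau$ and vanish outside $K$.

Take disjoint closed arcs $I_l\subset\R/2\pi\mathbb Z$. Let $\phi_l$ be smooth, with mean one and with support in the interior of $I_l$. Let $\psi_l$ be smooth, with mean zero, equal to $1$ on $I_l$ and to $0$ on the other arcs. For a constant $B$, let $\mathcal X$ consist of the fields
\[X=Y+\sum_l\big(\phi_l(\omega\tau)-1\big)\big(Z_l-(Z_l\tau)b_0\big)+B\sum_l\psi_l(\omega\tau)\theta_lb_l,\qquad\omega\ge1.\]
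Since we may divide by $Y\tau$ on $K$, formula~\eqref{eq:av1} gives $Y\lhd_K\mathcal X$. Property (i) holds with $c_l=\phi_l(\omega\tau)$.

Put $L_l=\{\theta_l\ge1/2,\ \omega\tau\in I_l\}$. The product of $\xi(\theta_l)$ and a bump function of $\omega\tau$ shows that $c_lZ_l\Subset L_l$. On $L_l$, the quantity $|\nabla_f\lambda_l|$ is bounded away from zero, and $X\lambda_l\ge B/2-C$ with $C$ independent of $B$ and $\omega$. So (ii) holds if $B$ is large.
\end{proof}

\begin{proposition}\label{pr:local}
Let $K$ be a closed framed set, and let a regular field $Y$ have a clock $\tau$ on $K$. Then, for every admissible field $Z\Subset K$,
\[Y\lhd_K Y-Z+\MM_1(K).\]
\end{proposition}
\begin{proof}
We first treat $Z\in\MM_n$, by induction on $n$ and for all $K,Y,\tau$ simultaneously. The case $n=1$ is trivial. Let $n\ge2$. For a regular function $\lambda$ on $\PP$, denote by $\mathcal N_\lambda$ the set of finite sums
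\begin{equation}\label{eq:N}
N=R+\sum_jc_j[a_j,b_j],\qquad R,a_j,b_j\in\MM_{n-1},\quad a_j\lambda=b_j\lambda=0\ \text{on }K,
\end{equation}
where $c_j$ are regular functions on $\PP$.

\emph{Step 1. Let $\lambda$ be a clock for a regular field $X$ on a closed set $L\subset K$. If $N\in\mathcal N_\lambda$ and $N\Subset L$, then $X\lhd_LX-N+\MM_1(L)$.}

Composing the cutoff of $N$ with $\xi$, we get a function $\vartheta\Subset L$ that equals $1$ where $N\ne0$. Put $\rho=X\lambda$, $a_j'=\vartheta c_ja_j/\rho$, and $b_j'=\vartheta b_j$. The fields $a_j',b_j'$ annihilate $\lambda$ everywhere. For regular functions $c,c'$ on $\PP$, one has
\[[ca,c'b]=cc'[a,b]+c(ac')b-c'(bc)a.\]
Multiplying~\eqref{eq:N} by $\vartheta^2$, we see that $N-\rho\sum_j[a_j',b_j']$ lies in $\MM_{n-1}$ and vanishes where $\vartheta=0$.

Apply~\eqref{eq:av2} to the pairs $(a_j',b_j')$ one after another. At each stage, the derivative of $\lambda$ along the new field is still $\rho$. Thus $X\lhd_L\mathcal X'$, where each $X'\in\mathcal X'$ satisfies
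\[X'=X-N+R',\qquad R'\in\MM_{n-1},\qquad R'\Subset L,\qquad X'\lambda=\rho.\]
The induction hypothesis gives $X'\lhd_LX'-R'+\MM_1(L)$. The claim follows by transitivity.

\emph{Step 2. If $\lambda_1,\lambda_2,\lambda_3$ frame $K$, then $\MM_n\subset\mathcal N_{\lambda_1}+\mathcal N_{\lambda_2}+\mathcal N_{\lambda_3}$.}

Choose $b_i\in\MM_1$ with $b_i\lambda_j=\delta_{ij}$ on $K$. Write each $g\in\MM_{n-1}$ as $g^0+g^1+g^2+g^3$, where $g^i=(g\lambda_i)b_i$ for $i=1,2,3$. All four terms lie in $\MM_{n-1}$, and $g^i\lambda_j=0$ on $K$ whenever $j\ne i$. For $g,\tilde g\in\MM_{n-1}$, the bracket $[g,\tilde g]$ is the sum of the brackets $[g^i,\tilde g^{i'}]$. Each of these lies in $\mathcal N_{\lambda_j}$ for an index $j\in\{1,2,3\}\setminus\{i,i'\}$. This is where three independent inputs are needed.

\emph{Step 3. The inductive step.}

Let $\ell_1,\ell_2,\ell_3$ frame $K$. Take six linear combinations $\lambda_1,\dots,\lambda_6$ of them, such that any three of the coefficient vectors are independent. Let $G_l$ be the Gram determinant of $\nabla_f\tau,\nabla_f\lambda_l$, and put $\Gamma=G_1G_2G_3$, $\Gamma'=G_4G_5G_6$. On $K$, the tuple $(\nabla_f\tau,\nabla_f\ell_1,\nabla_f\ell_2,\nabla_f\ell_3)$ ranges in a compact set of tuples whose first vector is nonzero and whose other vectors are independent. For any such tuple, at most one $G_l$ vanishes. Hence $\Gamma+\Gamma'\ge2c$ on $K$ for some $c>0$.

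Let $\theta$ be the cutoff of $Z\in\MM_n$. By Step~2,
\[Z=N_1+N_2+N_3=N_4+N_5+N_6,\qquad N_l\in\mathcal N_{\lambda_l}.\]
Define
\begin{align*}
Z_l&=\xi(\theta)\,\xi(\Gamma/c)\,N_l,&\theta_l&=\xi(2\theta)\,\xi(2\Gamma/c),&l&=1,2,3,\\
Z_l&=\xi(\theta)\big(1-\xi(\Gamma/c)\big)N_l,&\theta_l&=\xi(2\theta)\,\xi(2\Gamma'/c),&l&=4,5,6.
\end{align*}
Then $Z=\sum_lZ_l$, and the assumptions of Lemma~\ref{lm:clock} hold. For each field $X$ given by that lemma, apply Step~1 to $c_lZ_l\in\mathcal N_{\lambda_l}$ on $L_l$, successively for $l=1,\dots,6$. The sets $L_l$ are disjoint, so a modification on one of them does not affect the clocks on the others. By transitivity, $Y\lhd_KY-Z+\MM_1(K)$.

\emph{Step 4. Admissible fields.}

Now let $Z$ be admissible, with cutoff $\theta$. The fields $Z(\mu)$ are bounded in $C^2$ and converge at infinity uniformly in $\mu$. By the Arzel\`a--Ascoli theorem and interpolation, they lie in a compact set $Q\subset A\oplus C_0^1$. Fix $\eps>0$. By compactness, there are points $x_1,\dots,x_N$ and $\eta>0$ such that the map $\operatorname{ev}g=(g(x_1),\dots,g(x_N))$ satisfies
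\[g,g'\in Q,\quad|\operatorname{ev}g-\operatorname{ev}g'|<\eta\quad\Longrightarrow\quad\|g-g'\|_1<\eps .\]
Take a finite smooth partition of unity $(\phi_j)$ on $\operatorname{ev}Q$, whose supports meet $\operatorname{ev}Q$ and have diameter less than $\eta$. By~\ref{c:lie}, there is an element $g_j$ of the Lie algebra within $\eps$ of some $g\in Q$ with $\operatorname{ev}g\in\operatorname{supp}\phi_j$. Then
\[Z'=\theta\sum_j\phi_j(\operatorname{ev}Z)\,g_j\]
belongs to some $\MM_n$ and satisfies $\|Z'-Z\|\le2\eps$. Replacing $\theta$ by $\xi(\theta)$ in this formula, we also get $Z'\Subset K$. For small $\eps$, the function $\tau$ is a clock for $Y'=Y-Z+Z'$ on $K$. Therefore $Y'\lhd_KY-Z+\MM_1(K)$. Since $\|Y'-Y\|\le2\eps$, the proof is complete.
\end{proof}

\section{Realization of dynamics by stationary feedbacks}\label{sect:real}

\subsection{Systems without interaction}
The field $v$ in the next theorem prescribes an individual velocity for every agent. The theorem says that $r$ common inputs can imitate it.

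\begin{theorem}\label{th:real}
Let $\Omega_0\subset\PP$ be open, and let $v:\Omega_0\to C_0^1$ and $\eps:\Omega_0\to(0,\infty)$ be continuous. Assume that $\dv(v(\mu)\mu)\ne0$ for every nonatomic $\mu\in\Omega_0$. Then there exist
\begin{itemize}
\item an open set $\Omega\subset\Omega_0\cap\mathcal R$ containing all nonatomic measures of $\Omega_0$,
\item a smooth feedback $k:\Omega\to\R^r$ and a continuous function $\delta:\Omega\to(0,\infty)$,
\item an $\eps$-homeomorphism $\Phi$ of $\Omega$,
\end{itemize}
such that $\Phi^{-1}$ maps every $\delta$-motion of $f[k]$ to an $\eps$-motion of $v$.
\end{theorem}
\begin{proof}
\emph{Step 1. A deformation without equilibria.}
Let $\sigma(x)=x/\sqrt{1+|x|^2}$, a diffeomorphism of $\rd$ onto the open unit ball. Let $\mathcal Q$ be the space of the fields $\nabla(P\circ\sigma)$, where $P$ is a polynomial. Then $\mathcal Q\subset C_b^\infty\cap C_0^1$. By the Weierstrass theorem, gradients of test functions are uniform limits of elements of $\mathcal Q$. Hence, if $g$ is bounded and $\dv(g\mu)\neq0$, then $\langle q,g\rangle_\mu>0$ for some $q\in\mathcal Q$.

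Put $Y_0=f_1$. We successively choose fields $Y_1,Y_3$ with values in $\mathcal Q$, and a field $Y_4$ with values in $C_c^\infty$, such that
\begin{gather*}
\langle Y_1(\mu),f_1\rangle_\mu>0,\qquad\langle Y_3(\mu),v(\mu)\rangle_\mu>0,\\
\langle Y_3(\mu),Y_4(\mu)\rangle_\mu>0,\qquad\|Y_4(\mu)-v(\mu)\|_1<\eps(\mu)/3 .
\end{gather*}
Each condition is convex in the field being chosen. Near any nonatomic measure of $\Omega_0$, it can be met by a field that does not depend on $\mu$. Thus, cylindrical partitions of unity give $Y_1,Y_3,Y_4$ as locally finite sums on an open set containing all these measures.

Take one more cylindrical partition of unity $(\alpha_j)$ on this set. We choose it so that, on the support of $\alpha_j$, the polynomials defining $Y_1$ and $Y_3$ have degree less than some $N_j\ge2$. Put
\[Y_2=\sum_j\alpha_j\nabla(P_{N_j}\circ\sigma),\qquad P_N(y)=y_1^N+\dots+y_d^N .\]
Let $s\in(0,1]$ and $l\in\{1,3\}$. The field $sY_2(\mu)+(1-s)Y_l(\mu)$ corresponds to a polynomial $cP_N+P'$ with $c>0$ and $\deg P'<N$. The equations for its critical points express each $y_i^{N-1}$ by terms of lower degree. So the restrictions of polynomials to the critical set form a finite-dimensional space, and this set is finite. Consequently, for nonatomic $\mu$, the segments $[Y_1(\mu),Y_2(\mu)]$ and $[Y_2(\mu),Y_3(\mu)]$ avoid zero in $L^2(\mu)$. The element of least norm of such a segment has a positive inner product with both endpoints.

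We conclude that, for each nonatomic $\mu\in\Omega_0$ and each $l=1,\dots,4$, there is $h_l\in C_b^\infty$ with
\begin{equation}\label{eq:common}
\langle\nabla h_l,Y_{l-1}(\mu)\rangle_\mu>2,\qquad\langle\nabla h_l,Y_l(\mu)\rangle_\mu>2 .
\end{equation}
For $l=1$ and $l=4$, one takes $\nabla h_l$ proportional to $Y_1(\mu)$ and $Y_3(\mu)$, respectively. Let $\Omega$ be the open set of all $\mu\in\Omega_0\cap\mathcal R$ at which the fields $Y_l$ are defined and such functions $h_l$ exist.

\emph{Step 2. Patches.}
Cover $\Omega$ by open balls whose closed doubles lie in $\Omega$ and are framed. We also require that, on each ball, $\inf\eps>0$, the sums defining $Y_l$ are finite, and~\eqref{eq:common} holds with fixed $h_1,\dots,h_4$. Apply Lemma~\ref{lm:patch}. For each patch $K$, fix a ball containing it, and let $\kappa(K)>0$ be the least of its radius and the numbers
\[\tfrac13\inf_K\eps,\qquad\tfrac12\inf_K\beta,\qquad1/\sup|\nabla h_l|\quad(l=1,\dots,4).\]

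Consider the pairs $(K,l)$, where $K$ is a patch and $l\in\{1,\dots,4\}$. We require $(K',l-1)$ to precede $(K,l)$ whenever $K'$ meets $K$. In the resulting partial order, each pair has finitely many predecessors. So the pairs can be arranged in a sequence that respects this order. Changing notation, we denote the sequence by $(K_n,l_n)$, $n\geq1$, and the partition function of $K_n$ by $\chi_n$. Put
\[Y^n=f_1+\sum_{i\le n}\chi_i\,(Y_{l_i}-Y_{l_i-1}).\]
These fields are admissible. Locally on $\Omega$, they equal $Y_4$ for large $n$. By the choice of the order,
\begin{equation}\label{eq:segment}
Y^{n-1}(\mu),\ Y^n(\mu)\in[Y_{l_n-1}(\mu),Y_{l_n}(\mu)]\qquad\text{for }\mu\in K_n .
\end{equation}
Finally, let
\[\eps_n=2^{-n}\min\{\kappa(K):K\cap K_n\ne\varnothing\},\qquad E_n(\mu)=\sum_{i\le n,\ \mu\in K_i}\eps_i .\]
Then $E_n\le\kappa(K)$ on every patch $K$.

\emph{Step 3. Induction.}
We construct $X_n\in\MM_1$ and $\Phi_n=S_{\varphi_n}\in\GG$ such that, for all $\mu$,
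\begin{equation}\label{eq:ind}
\sup_x|\varphi_n(x,\mu)|\le E_n(\mu),\qquad\|(\Phi_n^*X_n-Y^n)(\mu)\|_1\le E_n(\mu).
\end{equation}
We start with $X_0=f_1$ and $\Phi_0=\Id$. Suppose that $X_{n-1}$ and $\Phi_{n-1}$ are known. Let $\tau_0=\int h_{l_n}d\mu$, with $h_{l_n}$ taken from the ball of $K_n$, and put
\[K=\Phi_{n-1}(K_n),\quad\tau=\tau_0\circ\Phi_{n-1}^{-1},\quad Z=(\Phi_{n-1})_*(Y^n-Y^{n-1}),\quad Y=X_{n-1}+Z .\]
The set $K$ is closed and lies in the doubled ball, so it is framed. The field $Z$ is admissible, and $Z\Subset K$. From~\eqref{eq:common}--\eqref{eq:ind}, we get $X_{n-1}\tau\ge1$ and $Y\tau\ge1$ on $K$. Since $X_{n-1}\in\MM_1$ has bounded coefficients, the first inequality gives $\inf_K|\nabla_f\tau|>0$. Hence $\tau$ is a clock for $Y$ on $K$.

Proposition~\ref{pr:local} provides $X_n\in X_{n-1}+\MM_1(K)$ and $\Psi\in\GG(K)$ with
\[|\Psi|\le\eps_n,\qquad\|\Psi^*X_n-Y\|\le\eps_n/C_{\Phi_{n-1}}.\]
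Put $\Phi_n=\Psi\circ\Phi_{n-1}$. Then
\[\Phi_n^*X_n-Y^n=\Phi_{n-1}^*(\Psi^*X_n-Y)+(\Phi_{n-1}^*X_{n-1}-Y^{n-1}).\]
The first term on the right is at most $\eps_n$ in norm and vanishes outside $K_n$. Also, $\Phi_n=\Phi_{n-1}$ outside $K_n$. This proves~\eqref{eq:ind}.

\emph{Step 4. Passage to the limit.}
Since $\beta$ is $1$-Lipschitz,~\eqref{eq:ind} gives $\beta/2\le\beta\circ\Phi_n\le3\beta/2$. At stage $n$, the map $\Phi_n$ changes only on $K_n$, while $\Phi_n^{-1}$ and $X_n$ change only on $\Phi_{n-1}(K_n)$. By Lemma~\ref{lm:patch}(iii), all three sequences are eventually constant on each set $\{\beta>t\}$, $t>0$. Their limits are an $\eps$-homeomorphism $\Phi$ of $\Omega$, its inverse, and a field $f[u]$ with $u:\Omega\to\R^r$ continuous. Moreover,
\[\|(\Phi^*f[u]-v)(\mu)\|_1\le2\eps(\mu)/3 .\]
Locally, $\Phi$ coincides with elements of $\GG$. By~\eqref{eq:pull}, there is a continuous $\delta>0$ such that the bound $\|g\|_1\le2\delta(\Phi(\mu))$ implies $\|(\Phi^*g)(\mu)\|_1\le\eps(\mu)/3$. Choose a smooth $k$ with $\|f[k-u](\mu)\|_1\le\delta(\mu)$. The conclusion follows from Proposition~\ref{pr:calc}(d).
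\end{proof}

\subsection{Systems with interaction}
A high gain makes the interaction negligible, but it also speeds up the motion without any bound. We therefore use a high gain only in thin walls, and we cancel the interaction in the cells between them.

\begin{theorem}\label{th:drift}
Assume~\ref{c:drift}. Let $\Omega\subset\mathcal R$ be open, let $\delta:\Omega\to(0,\infty)$ be continuous, and let $k:\Omega\to\R^r$ be smooth, with $\dv(f[k](\mu)\mu)\ne0$ on $\Omega$. Then there exist a smooth feedback $\mathfrak u:\Omega\to\R^r$ and a $\delta$-homeomorphism $\Psi$ of $\Omega$ such that every motion of $f_0+f[\mathfrak u]$ has the form
\[m_t=\Psi(\tilde m_{s(t)}).\]
Here $\tilde m$ is a $\delta$-motion of $f[k]$, and $s$ is a continuous increasing function with $s(0)=0$ and $t\le s(t)\le2t+1$.
\end{theorem}
\begin{proof}
Cover $\Omega$ by bounded framed open sets, on each of which $k$ is cylindrical, $\inf\delta>0$, and $f[k]\tau\ge2$ for some $\tau=\int h\,d\mu$ with $h\in C_c^\infty$. Apply Lemma~\ref{lm:patch}, number the patches by $j\ge1$, and denote the corresponding functions by $\tau_j,h_j$. Put
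\[\kappa_j=\min\Big\{\inf_{K_j}\delta,\ \frac1{\sup|\nabla h_j|}\Big\},\qquad\kappa(\mu)=\min_{j:\,\mu\in K_j}\kappa_j,\qquad\delta_j=\frac13\inf_{K_j}\kappa>0 .\]
There are constants $C_j$ such that every $\kappa$-motion of $f[k]$ satisfies
\begin{equation}\label{eq:rates}
1\le\dot\tau_j\le C_j,\qquad|\dot\theta_j|\le C_j
\end{equation}
while it is in $K_j$.

\emph{Step 1. Thin walls.}
For $\eta_j\in(0,1/16]$ and $\omega_j\ge1$, let
\[\phi_j=\theta_j-\tfrac12+\tfrac14\sin(\omega_j\tau_j),\qquad\Sigma_j=\{|\phi_j|<\eta_j\}\subset K_j .\]
We claim that the parameters can be chosen so that, on any interval $[0,S]$, every $\kappa$-motion of $f[k]$ spends time at most $2^{-j-1}(1+S)$ in $\Sigma_j$.

Take a smooth $\psi$ with $\mathbf 1_{[-1,1]}\le\psi\le\mathbf 1_{[-2,2]}$, and put
\[G(b,\vartheta)=\psi\Big(\frac{b-\frac12+\frac14\sin\vartheta}{\eta_j}\Big).\]
Its mean $\bar G(b)$ over a period in $\vartheta$ is at most $C\sqrt{\eta_j}$. The function $H(b,\vartheta)=\int_0^\vartheta(G(b,\cdot)-\bar G(b))$ is smooth and periodic in $\vartheta$. Both $G$ and $H$ vanish for $b<1/8$. Along a motion,
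\[\frac d{ds}\frac{H(\theta_j,\omega_j\tau_j)}{\omega_j}=(G-\bar G)\,\dot\tau_j+\frac{\partial_bH}{\omega_j}\,\dot\theta_j .\]
By~\eqref{eq:rates}, the time spent in $\Sigma_j$ is at most
\[\int_0^SG\,\dot\tau_j\,ds\le CC_j\sqrt{\eta_j}\,S+C'(1+S)/\omega_j ,\]
where $C'$ depends only on $C_j$ and $\eta_j$. It remains to choose first $\eta_j$ and then $\omega_j$.

\emph{Step 2. Cells.}
Define regular functions by $P_1=1$ and
\[P_{j+1}=P_j\,\xi(-\phi_j/\eta_j),\qquad\zeta_j=P_j\,\xi(\phi_j/\eta_j),\qquad\zeta_j'=P_j-P_{j+1}-\zeta_j .\]
The function $\zeta_j'$ is nonnegative and vanishes outside $\Sigma_j$. Since $P_{j+1}=0$ where $\theta_j=1$, we have $\sum_j(\zeta_j+\zeta_j')=1$ on $\Omega$. The closed sets
\[L_j=\{\phi_j\ge\eta_j/4\}\cap\bigcap_{i<j}\{\phi_i\le-\eta_i/4\}\subset K_j\]
are pairwise disjoint. The cutoff $\xi(2\phi_j/\eta_j)\prod_{i<j}\xi(-2\phi_i/\eta_i)$ shows that $\zeta_j\Subset L_j$. Put
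\[\rho=1+\|f_0\|\sum_j\zeta_j'/\delta_j,\qquad Y=\rho f[k]+\sum_j\zeta_j'f_0 .\]
Then $\rho\ge1$ on $\Omega$, $\rho=1$ outside the walls, and
\begin{equation}\label{eq:Yrho}
\|(Y/\rho-f[k])(\mu)\|_1\le\kappa(\mu)/3 .
\end{equation}

Near $K_j$, the field $Y$ coincides with a regular field. By~\eqref{eq:Yrho} and the inequality $f[k]\tau_j\ge2$, the function $\tau_j$ is a clock for it on $L_j$. The field $\zeta_jf_0$ is admissible by~\ref{c:drift}. Apply Proposition~\ref{pr:local} on $L_j$, with $Z=-\zeta_jf_0$ and precision $\delta_j$. It gives $H_j\in\MM_1(L_j)$ and $\Psi_j\in\GG(L_j)$ such that $|\Psi_j|\le\delta_j$ and
\[\|(\Psi_j^*(Y+\zeta_jf_0+H_j)-Y)(\mu)\|_1\le\delta_j\qquad\text{for }\mu\in L_j.\]

\emph{Step 3. Gluing.}
The sets $L_j$ are closed, disjoint and locally finite in $\Omega$. Hence the maps $\Psi_j$ glue to a $\delta$-homeomorphism $\Psi$, which locally coincides with elements of $\GG$. Furthermore,
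\[Y+\sum_j(\zeta_jf_0+H_j)=f_0+f[u]\]
with $u$ continuous. By~\eqref{eq:pull}, a sufficiently close smooth approximation $\mathfrak u$ of $u$ satisfies
\[\|(\Psi^*(f_0+f[\mathfrak u])-Y)(\mu)\|_1\le2\kappa(\mu)/3 .\]
For a motion $m_t$ of $f_0+f[\mathfrak u]$, put $s(t)=\int_0^t\rho(\Psi^{-1}(m_{t'}))\,dt'$ and $\tilde m_{s(t)}=\Psi^{-1}(m_t)$. By the last estimate and~\eqref{eq:Yrho}, $\tilde m$ is a $\kappa$-motion of $f[k]$, and so a $\delta$-motion. Since $\rho\ge1$, we have $s(t)\ge t$. Since $\rho=1$ outside the walls, Step~1 gives $t\ge s(t)-(1+s(t))/2$.
\end{proof}

\section{Stabilization}\label{sect:stab}
Fix $\mu_*\in\PP$, and put
\[\Delta(\mu)=W_2(\mu,\mu_*),\qquad\eps(\mu)=\min\{1,\Delta(\mu)/8\}.\]
We use the Brenier--McCann theorem in the following form (see~\cite{AG}). If $\mu\in\PP$ vanishes on Lipschitz hypersurfaces, then the optimal plan from $\mu$ to $\mu_*$ is unique. It equals $(\Id,\nabla\phi)\sharp\mu$ for a convex function $\phi$ that is differentiable $\mu$-almost everywhere. This applies to all diffuse measures.

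\begin{lemma}\label{lm:model}
There are an open set $\Omega_0\not\ni\mu_*$ containing all diffuse measures other than $\mu_*$, and a continuous map $v:\Omega_0\to C_0^1$, with the following properties. Along every $\eps$-motion $(m_s)_{s\in[0,S)}$ of $v$,
\begin{equation}\label{eq:decay}
-\tfrac32\Delta(m_s)\le\frac d{ds}\Delta(m_s)\le-\tfrac12\Delta(m_s)\qquad\text{a.e.}
\end{equation}
If $m_0$ is diffuse and $S<\infty$, then $m_s$ converges as $s\to S$ to a diffuse measure other than $\mu_*$.
\end{lemma}
\begin{proof}
Let $\mu\ne\mu_*$ be diffuse, with potential $\phi$. For large $n$, the function $\phi_n(x)=\inf_y(\phi(y)+n|x-y|)$ is convex and $n$-Lipschitz. It has the same gradient as $\phi$ wherever $\phi$ is differentiable with $|\nabla\phi|\le n$. At such points, the gradients of its mollifications converge to $\nabla\phi$. Hence $\nabla\phi$ is a limit in $L^2(\mu)$ of gradients of smooth convex Lipschitz functions $\psi$.

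Let $\vartheta:\rd\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$, with $|\nabla\vartheta|\le2$. For $R\ge\operatorname{Lip}(\psi)$, the field $g(x)=\vartheta(x/R)(\nabla\psi(x)-x)$ belongs to $C_c^\infty$. It satisfies
\begin{equation}\label{eq:oneside}
(g(x)-g(y))\cdot(x-y)\ge-7|x-y|^2,
\end{equation}
because the symmetric part of $Dg$ is bounded below by $-1-(2/R)\cdot3R$. For suitable $\psi$ and $R$, the inequality
\begin{equation}\label{eq:aim}
\|g(x)-(y-x)\|_{L^2(\pi)}<\Delta(\nu)/4\quad\text{for every optimal plan $\pi$ from $\nu$ to $\mu_*$}
\end{equation}
holds at $\nu=\mu$. As $\nu\to\mu$, these plans converge in $W_2$ to the unique optimal plan of $\mu$ \cite[\S7.1]{AGS}. So~\eqref{eq:aim} holds for all $\nu$ near $\mu$. Both conditions are convex in $g$. A partition of unity therefore gives $\Omega_0$ and $v$ such that $g=v(\nu)$ satisfies~\eqref{eq:oneside} and~\eqref{eq:aim} for all $\nu\in\Omega_0$.

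Let $g_s$ be the velocity of an $\eps$-motion, and let $\pi$ be an optimal plan from $m_s$ to $\mu_*$. Then $\|g_s(x)-(y-x)\|_{L^2(\pi)}\le\Delta(m_s)/2$. So the speed of the motion is at most $\frac32\Delta(m_s)$. Transporting the first marginal of $\pi$ by the flow, we also obtain
\[\limsup_{h\downarrow0}\frac{\Delta^2(m_{s+h})-\Delta^2(m_s)}{2h}\le\int(x-y)\cdot g_s(x)\,d\pi\le-\frac12\Delta^2(m_s).\]
This proves~\eqref{eq:decay}.

Now let $S<\infty$. The speed is bounded, so $m_s$ has a limit $m_S$, and $m_S\ne\mu_*$ by~\eqref{eq:decay}. By~\eqref{eq:oneside} and the bound $\eps\le1$, the inverses $R_s$ of the flow maps are $e^{8S}$-Lipschitz. Since $R_s\sharp m_s=m_0$, we have $|R_s(0)|\le\varsigma(m_0)+e^{8S}\varsigma(m_s)$. By the Arzel\`a--Ascoli theorem, there is a Lipschitz map $R_S$ with $R_S\sharp m_S=m_0$. Hence $m_S$ is diffuse if $m_0$ is.
\end{proof}

By~\eqref{eq:decay}, no $\eps$-motion of $v$ is constant, so $\dv(v(\mu)\mu)\ne0$ on $\Omega_0$. Theorem~\ref{th:real} provides $\Omega$, $k$, $\delta$ and $\Phi$, which we fix from now on. The open set $\Omega$ contains all diffuse measures other than $\mu_*$. Put $V=\Delta\circ\Phi^{-1}$. Lemma~\ref{lm:model} yields the following properties.
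\begin{enumerate}[label=(P\arabic*)]
\item\label{p:comp} $\frac78V\le\Delta\le\frac98V$ on $\Omega$.
\item\label{p:decay} Along every $\delta$-motion of $f[k]$, the function $V$ is locally Lipschitz in time, and $\dot V\le-V/2$ a.e. In particular, $\dv(f[k](\mu)\mu)\ne0$ on $\Omega$.
\item\label{p:limit} A $\delta$-motion of $f[k]$ on a bounded interval $[0,S)$ that starts at a diffuse measure has a limit in $\Omega$.
\end{enumerate}

\begin{theorem}\label{th:exp}
Assume~\ref{c:smooth}--\ref{c:drift}. For every $\mu_*\in\PP$ and $\lambda>0$, there are an open set $\Omega$ containing all diffuse measures other than $\mu_*$ and a smooth feedback $\mathfrak u:\Omega\to\R^r$ with the following property. For every diffuse $m_0\ne\mu_*$, the solution of~\eqref{eq:main} with $u=\mathfrak u(m_t)$ exists in $\Omega$ for all $t\ge0$, and
\[W_2(m_t,\mu_*)\le2e^{-\lambda t}\,W_2(m_0,\mu_*).\]
\end{theorem}
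\begin{proof}
Apply Theorem~\ref{th:drift} to the feedback $2\lambda k$ with the tolerance $\min\{2\lambda\delta,\Delta/8\}$. A maximal closed-loop motion then has the form $m_t=\Psi(\tilde m_{2\lambda s(t)})$, where $\tilde m$ is a $\delta$-motion of $f[k]$ and $\tilde m_0$ is diffuse. If its lifetime were finite, then $s(t)\le2t+1$ would be bounded. By~\ref{p:limit}, $m_t$ would have a limit in $\Omega$, which is impossible. Finally, $\frac78\Delta\le\Delta\circ\Psi\le\frac98\Delta$. Together with~\ref{p:comp}, \ref{p:decay} and $s(t)\ge t$, this gives $\Delta(m_t)\le(9/7)^2e^{-\lambda t}\Delta(m_0)$.
\end{proof}

The next result should be compared with Remark~\ref{rm:brockett}.

\begin{theorem}\label{th:lip}
Assume~\ref{c:smooth}--\ref{c:rank}, and let $f_0=0$. For every $\mu_*\in\PP$ and $a>0$, there is a Lipschitz feedback $\mathfrak u:\PP\to\R^r$ with $|\mathfrak u|\le a$ such that the solutions of~\eqref{eq:main} with $u=\mathfrak u(m_t)$ have the following properties:
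\begin{enumerate}[label=(\roman*)]
\item $W_2(m_t,\mu_*)\le2W_2(m_0,\mu_*)$ for all $m_0\in\PP$ and $t\ge0$;
\item $W_2(m_t,\mu_*)\to0$ as $t\to\infty$ whenever $m_0$ is diffuse.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a cylindrical partition of unity $(\alpha_j)$ on $\Omega$ such that $k$ is cylindrical on each support. Extended by zero, the functions $\alpha_jk$ are bounded and Lipschitz on $\PP$. If $c_j>0$ are small enough, then $\mathfrak u=\sum_jc_j\alpha_jk$ is Lipschitz and bounded by $a$. It vanishes outside $\Omega$. On $\Omega$, it equals $\rho k$ with $\rho=\sum c_j\alpha_j>0$.

Solutions are global, and they are unique in both directions of time. The points outside $\Omega$ are equilibria, so $\Omega$ is invariant. In the time $s=\int\rho(m_t)\,dt$, a solution in $\Omega$ is a motion of $f[k]$. Thus, (i) follows from~\ref{p:comp} and~\ref{p:decay}. Let $m_0\ne\mu_*$ be diffuse. If $s$ stayed bounded, then by~\ref{p:limit} the function $\rho(m_t)$ would have a positive limit, a contradiction. Hence $s\to\infty$, and (ii) follows from~\ref{p:decay}.
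\end{proof}

\begin{theorem}\label{th:finite}
Assume~\ref{c:smooth}--\ref{c:rank}. For every $\mu_*\in\PP$ and $M,T>0$, there is a smooth feedback $\mathfrak u:\Omega\to\R^r$ with the following property. Let $f_0(t,x,m)$ be any interaction that is continuous in $t$ and Lipschitz in $m$, uniformly in the other variables, and that satisfies $\|f_0(t,\cdot,m)\|_1\le M$. Then, for every diffuse $m_0\ne\mu_*$, the maximal closed-loop solution has lifetime $T_*\le T$, and
\[W_2(m_t,\mu_*)\le2W_2(m_0,\mu_*),\qquad\lim_{t\uparrow T_*}W_2(m_t,\mu_*)=0 .\]
\end{theorem}
\begin{proof}
Put $\mathfrak u=\Lambda k$, where $\Lambda$ is a smooth function on $\Omega$ with
\[\Lambda\ge\max\Big\{\frac M\delta,\ \frac{\pi(1+V^2)}{TV}\Big\}.\]
In the time $s=\int\Lambda(m_t)\,dt$, the solution has velocity $f[k]+f_0/\Lambda$. So it is a $\delta$-motion of $f[k]$. By~\ref{p:decay},
\[\frac{dt}{ds}\le\frac T\pi\,\frac V{1+V^2}\le-\frac{2T}\pi\,\frac d{ds}\arctan V ,\]
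which gives $T_*\le T$. By~\ref{p:limit} and maximality, $s\to\infty$ as $t\uparrow T_*$. Both conclusions now follow from~\ref{p:comp} and~\ref{p:decay}.
\end{proof}

\begin{remark}
Some restriction on the initial measure is necessary. Motions preserve the masses of atoms, so a measure with an atom cannot converge to a nonatomic target (compare~\cite[Example~3.6]{PR2}). For $d=1$ and nonatomic $\mu_*$, the basin in Theorem~\ref{th:lip} is therefore the largest possible. For $d\ge2$, we do not know whether all nonatomic measures can be attracted.
\end{remark}

\begin{remark}
The feedbacks in Theorems~\ref{th:exp} and~\ref{th:finite} cannot be bounded in general. If $m_t\to\mu_*$ as $t\to\infty$ under a bounded input, then any limit point of the time averages of the input makes $\mu_*$ an equilibrium of~\eqref{eq:main}. In finite time, a bounded input generates a bi-Lipschitz flow, which cannot take a diffuse measure to an atomic one.
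\end{remark}

\begin{remark}
The feedback of Theorem~\ref{th:lip} also applies to finitely many agents. If empirical measures $m_0^N$ converge to a diffuse measure $m_0$, then $\sup_{t\ge0}W_2(m_t^N,m_t)\to0$. Indeed, one uses continuous dependence up to a time when $m_t$ is close to $\mu_*$, and property (i) afterwards. Thus, the residual error forced by Brockett's obstruction vanishes as $N\to\infty$.
\end{remark}

\appendix
\section{Flows generated by regular fields}
\begin{proof}[Proof of Proposition~\ref{pr:calc}]
We reduce the statements to calculus in the Banach space $E$. For $x\in\rd$, put $\iota_x(y,w)=(x+w(x),w)$. For a regular field $v$, define
\[\hat v^\mu(z)=\big(v^\mu(z),\ x\mapsto v^\mu(\iota_xz)\big),\qquad z\in E .\]
The maps $\iota_x$ are affine, with linear parts of norm at most one. By Taylor's formula, $\hat v^\mu:E\to E$ is smooth, and its derivatives of each order are bounded uniformly in $\mu$. The definitions give
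\begin{equation}\label{eq:lift}
(F\circ S_v)^\mu=F^\mu\circ(\Id+\hat v^\mu),\qquad(vF)^\mu=DF^\mu\,\hat v^\mu .
\end{equation}
Moreover, $\iota_x$ commutes with $\Id+\hat v^\mu$. Hence the lift $S_v\mapsto\Id+\hat v^\mu$ respects composition, and the lift of $[a,b]$ is the Lie bracket of $\hat a^\mu$ and $\hat b^\mu$.

(a) The functions $\int h\,d\mu$ with $h\in C_b^\infty$ are regular. The map $w\mapsto\int|x+w(x)|^2d\mu$ is a quadratic polynomial whose derivatives are bounded on its sublevel sets, uniformly in $\mu$. Together with the chain rule, this proves the first assertion.

The map $S_v$ is continuous. Indeed, the distance between the images of $\mu$ and $\nu$ is at most
\[(1+\|v\|)W_2(\mu,\nu)+\|v(\nu)-v(\mu)\|_{L^2(\mu)},\]
which tends to zero as $\nu\to\mu$ by dominated convergence. So $F\circ S_v$ is continuous. The function $vF$ is the uniform limit of $(F\circ S_{sv}-F)/s$ as $s\to0$, so it is continuous too. The bounds on derivatives follow from~\eqref{eq:lift}. Since $v$ is bounded, composition with $S_v$ preserves the existence of a uniform $A$-valued limit at infinity. So do linear combinations with bounded coefficients depending on $\mu$, and uniform limits. This proves the claims about admissibility.

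(b) We have $S_v\circ S_{v'}=S_{v'+v\circ S_{v'}}$. Hence $(S_{sa/n})^n=S_{\varphi_n}$ with $\varphi_n$ admissible. The lifts of these maps are the Euler approximations of the flow of $\hat a^\mu$. They converge uniformly on $E$ and uniformly in $\mu$. So $\varphi_n$ converges uniformly to a continuous field $\varphi$, and the lift of $e^{sa}:=S_\varphi$ is this flow. The variational equations bound all derivatives of $\varphi^\mu$, uniformly in $\mu$ and locally uniformly in $s$. Thus $\varphi$ is admissible, and the group law is inherited from the lift. If $\Phi=S_\varphi\in\GG$ and $\Phi^{-1}=S_{\varphi'}$, then $\Id+\varphi'(\Phi(\mu))$ is a Lipschitz inverse of $\Id+\varphi(\mu)$.

(c) Preservation of regularity and admissibility follows from (a) and (b). By~\eqref{eq:lift}, $\Phi_*$ corresponds to the usual push-forward in $E$, which gives the stated rules. For a bounded Lipschitz $g$, we have
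\[(g\varphi')(x,\mu)=D(\varphi')^\mu(x,0)\,(g(x),g).\]
The $\|\cdot\|_1$-norm of this function of $x$ is at most $C\|g\|_1$. Composing $g+g\varphi'$ with a uniformly Lipschitz map of $\rd$ yields~\eqref{eq:pull}.

(d) Let $T_t$ be the flow of $g_t$. The curve $t\mapsto(T_t(x),T_t-\Id)$ is continuously differentiable in $E$. Applying the chain rule to $F^{m_0}$ gives the first claim. Applying it to the lift of $\Phi^{-1}$ shows that
\[\tilde T_t(x)=T_t(x)+\varphi'(T_t(x),m_t)\]
is continuously differentiable in $t$, uniformly in $x$. Its derivative is $\tilde g_t\circ\tilde T_t$, where $\tilde g_t=(\Phi^*g_t)(\Phi^{-1}(m_t))$. The maps $\tilde T_t$ are onto, and $\|\tilde g_t\|_1$ is locally bounded by~\eqref{eq:pull}. Hence $\tilde g_t$ is continuous in $t$ for the uniform norm. Since $\tilde T_t\sharp m_0=\Phi^{-1}(m_t)$, the second claim follows.
\end{proof}

\end{document}
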